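# A Limit Law for Improving Hit-and-Run on Linear Programs over Cubes and Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Improving Hit-and-Run is known to need polynomially many function evaluations on elliptical programs. We ask where it goes, and how fast, on a linear program. We consider uniform directions, cost coefficients between fixed positive bounds, and a feasible region that is a cube or the simplex cut from the positive orthant by a level set. Under a regularity condition on the costs and the starting point, we show that the iterates follow the projected steepest descent path as the dimension $n$ grows. The number of evaluations needed to reach a point on this path is, in probability and up to a factor $e^{o(n)}$, the reciprocal of the solid angle of the feasible improving directions at that point. When the objective is the sum of the coordinates and the start is uniform, halving the objective on the simplex takes $(1.59\ldots+o(1))^n$ evaluations, and on the cube any fixed reduction of up to 20% takes exponentially more evaluations than pure random search.

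**Key words.** Random search, Hit-and-Run, algorithm complexity, linear programming, jamming.

## 1. Introduction

Improving Hit-and-Run (IHR) samples a point uniformly on a random chord through the current iterate, and moves there if the objective improves. It was introduced by Zabinsky, Smith, McDonald, Romeijn and Kaufman [15] as a practical substitute for pure adaptive search, whose iteration count is linear in dimension on convex programs [10] and on Lipschitz programs [14]. They proved that IHR needs $O(n^{5/2})$ evaluations on programs whose level sets are concentric ellipsoids.

In this paper we study IHR on the linear program

$$\min_{x\in S} f(x)=c'x,\qquad S=\{x\in\mathbf R^n:\ 0\le x_i\le b\text{ for all }i,\ c'x\le B\},\tag{P}$$

where $b,B\in(0,\infty]$ are not both infinite and $0<c_-\le c_i\le c_+$. For $B=\infty$ the region is a cube. For $b=\infty$ it is a simplex, and we have a polyhedral counterpart of the programs in [15]: the feasible region is itself a level set, and all other level sets are scaled copies of it.

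There is good reason to expect Hit-and-Run [12] to work well here. As a sampler it mixes in polynomial time even from a point near a corner [9], and its mixing bounds continue to improve [7, 16]. Within simulated annealing it minimizes linear functions in polynomial time [6]. The general lower bounds of Jägersküpper [5] for optimization along random lines are only linear in $n$.

On the other hand, Hit-and-Run optimizers are known to jam near corners, where few directions give a long chord. This motivated the reflection generator of Romeijn, Zabinsky, Graesser and Neogi [11]. A slowdown caused by the scarcity of downhill moves is also familiar in statistical physics [1], and an evolution strategy facing one linear constraint is analyzed in [3]. These observations do not say whether IHR enters a corner from a typical start, which constraints form that corner, or whether a succession of short steps can lead out of it.

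We answer these questions for (P), with uniform directions and under Assumption (A) of Section 3.1. The iterates follow the path $(X_0-tc)^+$, and they reach its point $t$ after $e^{nJ(t)+o(n)}$ evaluations, for an explicit function $J$ (Theorem 3.6). We are not aware of an earlier limit law of this kind. Because the exponent is exact, IHR can be compared with pure random search [2], which ignores all previous evaluations. To reduce $\sum x_i$ by 10% from a uniform start in the cube, IHR needs more than the *square* of the number of evaluations that pure random search needs (Corollary 3.7).

## 2. Improving Hit-and-Run on a Linear Program

We use the algorithm of [15] with $H=I$. Reversing a direction does not change its chord, so on (P) the algorithm can be written as follows.

IMPROVING HIT-AND-RUN (IHR)

*Step 0.* Take $X_0$ in the interior of $S$ and put $j=0$.

*Step 1.* Draw a standard normal vector $g$, and reverse its sign if $c'g>0$.

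*Step 2.* Let $[-\ell_-,\ell]=\{\lambda: X_j+\lambda g\in S\}$, and draw $\lambda$ uniformly from this interval.

*Step 3.* Put $X_{j+1}=X_j+\lambda g$ if $\lambda>0$, and $X_{j+1}=X_j$ otherwise. Increase $j$ by one and go to Step 1.

Each iteration costs one function evaluation, and all iterates are interior with probability one.

Informally, three effects compete. Accepting only improvements creates a drift along $-c$. The constraints push the iterate inward. The random directions add noise, which spreads the coordinates out. If the noise is negligible, the drift drives a positive fraction of the coordinates ever closer to zero, and progress must wait for a direction that increases almost all of them.

The main difficulty is to show that the noise is negligible at every length scale and over exponentially many iterations. We use the following incompatibility. A step of size $\lambda$ is typically taken when few coordinates have size comparable to $\lambda$, since those would block it. An appreciable amount of noise, however, would make the distribution of the coordinates smooth near zero, and would leave no such gap.

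## 3. Exponential Performance

### 3.1. DEFINITIONS AND NOTATION

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Positive and negative parts $x^+$ and $x^-$ are taken coordinatewise. From now on $g$ is a standard normal vector in $\mathbf R^n$, without sign reversal, and $\xi=c'g$.

We consider a sequence of programs (P) and interior starting points, with $b,c_-,c_+$ fixed and $n\to\infty$.

ASSUMPTION (A). *The empirical distribution of the pairs $(c_i,X_{0,i})$ converges weakly to the distribution of a pair $(U,V)$ with $V<b$. The function $G(t)=P(V\le tU)$ is continuous on $\mathbf R$ and strictly increasing on $\mathcal T=\{t:0<G(t)<1\}$.*

For random starting points it suffices that the convergence hold in probability, as one sees by conditioning on $X_0$ and passing to subsequences. If the empirical distribution of the costs converges, then (A) holds for a uniform point of $[0,1]^n$ or of $\{x\ge0:c'x\le n\}$. It holds for the center of the cube if, in addition, $U$ has a continuous distribution whose support is an interval.

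The *projected steepest descent path* is $t\mapsto(X_0-tc)^+$. Its active constraints are indexed by $\mathcal I(t)=\{i:X_{0,i}\le tc_i\}$. For $t\in\mathcal T$ define the *improvement* and the *exponent* by

$$\Gamma(t)=E[U\min(V,tU)],\qquad J(t)=\max_{\theta\ge0}E\Big[-\mathbf 1_{\{V\le tU\}}\log\Phi(-\theta U)-\tfrac12\theta^2U^2\Big].$$

The *sample point count* $N(y)$ is the first $j$ for which $f(X_0)-f(X_j)\ge y$.

Most of the analysis concerns a version of IHR in which very long chords are shortened. Fix $\eta>0$, integers $k,m\ge\eta n$, and a set $\mathcal I$ of $k+2m$ indices. Write $x_{(1)}\le x_{(2)}\le\cdots$ for the ordered values of $x_i$, $i\in\mathcal I$. With $\ell,\ell_-$ as in Step 2 at the point $x$, put

$$a=a(x)=n^{-3/4}\big(x_{(1)}+\cdots+x_{(k)}\big),\qquad \ell_+=\min(\ell,a),\qquad L=\ell_++\ell_-.$$

The *capped algorithm* draws $\lambda$ from $[-\ell_-,\ell_+]$ in Step 2. Its accepted steps from $x$ are described by

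$$\mathcal E_x[\psi]=2E\Big[\frac1L\int_0^{\ell_+}\psi(\lambda,g)\,d\lambda;\ \xi<0\Big].\tag{1}$$

We also define

$$q(x)=E[\ell_+^2;\ \xi<0],\qquad \nu(x,\lambda)=\sum_{i=1}^n\frac{x_i}{\lambda}\,\varphi\Big(\frac{x_i}{\lambda}\Big).$$

The first quantity measures the noise in one step. The second is a smoothed count of the coordinates of size comparable to $\lambda$.

In statements about the capped algorithm, $n$ is sufficiently large. Constants $C$ and terms $o(\cdot)$ depend only on $\eta,c_-,c_+$ and on parameters declared fixed. In particular, they are uniform in $b$, $B$ and the starting point.

### 3.2. COMPLEXITY ANALYSIS

We begin by identifying $e^{-nJ(t)}$ as a solid angle. For a set $\mathcal P$ of indices, let

$$J_n(\mathcal P)=\max_{\theta\ge0}\Big[-\sum_{i\in\mathcal P}\log\Phi(-\theta c_i)-\tfrac12\theta^2\|c\|^2\Big].$$

LEMMA 3.1. *Fix $\zeta>0$. Uniformly over sets with $|\mathcal P|\le(1-\zeta)n$, both*

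$$P(g_i\ge0\text{ for }i\in\mathcal P,\ \xi<0)\qquad\text{and}\qquad P\Big(\sum_{i\in\mathcal P}g_i^-\le n^{3/4},\ \xi<0\Big)$$

*equal $\exp(-J_n(\mathcal P)+o(n))$. For two such sets, $|J_n(\mathcal P)-J_n(\mathcal P')|\le C_\zeta|\mathcal P\triangle\mathcal P'|$, where $C_\zeta$ depends only on $\zeta,c_-,c_+$. Under (A), $J_n(\mathcal I(t))/n\to J(t)$ for $t\in\mathcal T$, and $J$ is positive, continuous and strictly increasing on $\mathcal T$.*

*Proof.* See Appendix.

Next we separate the mean step into a drift and two inward pushes.

LEMMA 3.2. *At each interior point $x$ there are a number $\kappa=\kappa(x)\ge0$ and nonnegative vectors $r^0,r^b$ such that, with $q=q(x)$,*

$$\mathcal E_x[\lambda g]=-\kappa c+r^0-r^b,\qquad \sum_i\big(x_ir_i^0+(b-x_i)r_i^b\big)\le q,\tag{2}$$

$$\kappa\le Cn^{-1/4}x_{(k)},\qquad \mathcal E_x[\lambda]\le C\big(\sqrt n\,\kappa+\|r^b\|_1/\sqrt n\big),\tag{3}$$

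$$q/23\le\mathcal E_x[\lambda^2]\le q,\qquad \mathcal E_x[\lambda^2\|g\|^2]\le nq,\tag{4}$$

$$\mathcal E_x[\lambda^2\nu(x,\lambda)]\le2q.\tag{5}$$

*If $b=\infty$, the terms involving $r^b$ are absent.*

*Proof.* See Appendix.

Inequality (5) expresses the gap described in Section 2. Let $\Lambda_j=\sum_{i<j}\kappa(X_i)$ be the *accumulated drift*. The following estimate is the main step of the analysis.

THEOREM 3.3. *Fix $\varepsilon>0$ and suppose that $b\ge1$. Let $\tau$ be a bounded stopping time for the capped algorithm such that $X_{j,(k)}\le2$ for all $j<\tau$. Then, for $n\ge n_0(\varepsilon,\eta,c_-,c_+)$,*

$$E\sum_{j<\tau}q(X_j)\le\varepsilon\,(1+E\Lambda_\tau).$$

*Proof.* See Appendix.

It follows that the capped algorithm tracks the projected steepest descent path at any length scale $\sigma$. Put

$$Z_j=(X_0-\Lambda_jc)^+,\qquad e_j=\|X_j-Z_j\|.$$

LEMMA 3.4. *Fix $M>0$ and suppose that $X_{0,(k+m)}\le\sigma\le b$. For the capped algorithm, let $\tau\le\infty$ be the first $j$ with $\Lambda_j\ge M\sigma$ or $e_j^2\ge m\sigma^2$. Then $\kappa(X_j)\le Cn^{-1/4}\sigma$ for $j<\tau$, and*

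$$E\sum_{j<\tau}q(X_j)=o(\sigma^2),\qquad E[e_{\tau'}^2;\ \tau'<\infty]=o(n\sigma^2),$$

*uniformly over stopping times $\tau'\le\tau$.*

*Proof.* See Appendix.

Applying this lemma repeatedly, each time at the current scale, shows that small coordinates limit all future progress.

THEOREM 3.5. *From any interior starting point, the capped algorithm satisfies*

$$E\Lambda_\infty\le\frac Cn\sum_{i\in\mathcal I}X_{0,i}.$$

*Proof.* See Appendix.

We can now remove the cap and obtain the limit law.

THEOREM 3.6. *Run IHR on (P) under Assumption (A), and let $t\in\mathcal T$. The following limits hold in probability.*

(i) *If the integers $T_n$ satisfy $n^{-1}\log T_n\to J(t)$, then $n^{-1}\|X_{T_n}-(X_0-tc)^+\|^2\to0$.*

(ii) *If $y_n/n\to\Gamma(t)$, then $n^{-1}\log N(y_n)\to J(t)$.*

*Proof.* See Appendix.

For equal costs the exponent is given by the function

$$J_1(\alpha)=\max_{\theta\ge0}\big[-\alpha\log\Phi(-\theta)-\theta^2/2\big],\qquad 0<\alpha<1.$$

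COROLLARY 3.7. *Let $f(x)=\sum x_i$, let $X_0$ be uniform on $S$, and fix $0<r<1$. Let $N_r$ be the number of IHR evaluations needed to reach the value $rf(X_0)$. Then, in probability,*

$$\frac1n\log N_r\to\begin{cases}J_1(1-r)&\text{if }S=\{x\ge0:\sum x_i\le n\},\\ J_1(1-\sqrt r)&\text{if }S=[0,1]^n.\end{cases}$$

*On the cube, for $4/5\le r<1$, pure random search reaches the same value within $\exp(\frac74(1-r)^2n)$ evaluations with probability tending to one, and $\frac74(1-r)^2<J_1(1-\sqrt r)$.*

*Proof.* Here $J(t)=J_1(G(t))$. On the simplex $V$ is exponential with mean one and $f(X_0)/n\to1$, so that $G(t)=\Gamma(t)=1-e^{-t}$. On the cube $V$ is uniform and $f(X_0)/n\to\frac12$, so that $G(t)=t$ and $\Gamma(t)=\frac12-\frac12(1-t)^2$. Both limits follow from Theorem 3.6(ii).

For pure random search, consider the density $1+\beta(1-2x)$ on $[0,1]$, with $0<\beta<1$. Its mean is $\frac12-\frac\beta6$, and its entropy relative to the uniform density is

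$$D=\sum_{j\ge1}\frac{\beta^{2j}}{(2j-1)\,2j\,(2j+1)}\le\beta^2\big(\log2-\tfrac12\big).$$

Since $9(\log2-\frac12)<\frac74$, we may choose $\beta>3(1-r)$ with $D<\frac74(1-r)^2$. Take $r'$ between $1-\beta/3$ and $r$. A change of measure and the law of large numbers show that $\{f\le r'n/2\}$ has volume at least $e^{-nD-o(n)}$, which gives the stated bound.

Finally, taking $\theta=0$ gives $J_1(1-\sqrt r)\ge(1-\sqrt r)\log2$. This exceeds $\frac74(1-r)^2$, because $\frac74(1-r)(1+\sqrt r)\le0.665<\log2$ for $r\ge\frac45$. ■

## 4. Discussion

Numerically, $J_1(1/2)\approx0.467$. Halving the objective on the simplex therefore takes about $1.595^n$ evaluations, compared with $2^n$ for pure random search and $O(n)$ iterations for pure adaptive search. On the cube with $r=0.9$, the exponent of IHR exceeds $0.0355$, while that of pure random search is at most $0.0175$. The reversal occurs because the exponent of IHR is linear in a small required improvement, whereas that of pure random search is quadratic.

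Theorem 3.6 also limits what shorter runs can achieve. With $t_0=\inf\mathcal T$, a run of $e^{o(n)}$ iterations improves the objective by at most $n\Gamma(t_0)+o(n)$, in probability. For the uniform starts above, $t_0=0$, so the relative improvement tends to zero. Thus the success of single Hit-and-Run steps on ellipsoids does not carry over to simplices, even though the level sets keep the same shape throughout the search.

The limits are in probability. They imply $E[N(y_n)]\ge e^{nJ(t)-o(n)}$, but we do not claim a matching upper bound on the expectation, and we have not quantified the $o(n)$ terms. Assumption (A) excludes starts from which the path meets a positive fraction of the constraints at once, such as the center of the cube with equal costs. It would be interesting to extend the law to general matrices $H$, and to quadratic objectives whose minimizer lies on the boundary.

## Appendix

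### A. PROOFS FOR THE COMPLEXITY ANALYSIS

The general tools are classical: exponential tilting, Gaussian integration by parts as in Stein's method [13], and the comparison with a projected flow used in stochastic approximation [8].

**Proof of Lemma 3.1.** For $u\ge0$ we have $\Phi(-u)\ge\varphi(u+1)$. The function maximized in $J_n(\mathcal P)$ is therefore at most $n(C(1+\theta)-\zeta c_-^2\theta^2/2)$. Its value and derivative at zero are nonnegative. Hence a maximizer $\theta$ is a critical point, and is bounded in terms of $\zeta,c_-,c_+$. This gives the Lipschitz bound.

Let $P_\theta$ make the $g_i$ independent $N(-\theta c_i,1)$ variables, conditioned to be nonnegative for $i\in\mathcal P$. The critical point equation says that $E_\theta\xi=0$. The first probability in the lemma equals

$$e^{-J_n(\mathcal P)}E_\theta[e^{\theta\xi};\ \xi<0]\ \ge\ e^{-J_n(\mathcal P)-\theta\sqrt n}\,P_\theta(-\sqrt n<\xi<0).$$

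The summands of $\xi$ have variances bounded below and bounded third moments. By the Berry–Esseen theorem the last probability is bounded below.

The second probability in the lemma is at least the first, and is at most

$$e^{n^{7/8}}E\exp\Big(-\theta\xi-n^{1/8}\sum_{i\in\mathcal P}g_i^-\Big)=e^{n^{7/8}+\theta^2\|c\|^2/2}\prod_{i\in\mathcal P}\big(\Phi(-\theta c_i)+o(1)\big)=e^{-J_n(\mathcal P)+o(n)}.$$

Under (A), the function maximized in $J_n(\mathcal I(t))/n$ converges to the one in $J(t)$, uniformly for bounded $\theta$. The maximizers for $J(t)$ are bounded as above, so the maxima converge. Continuity of $J$ follows from the Lipschitz bound and the continuity of $G$. Since $-\log\Phi(-u)\ge\log2$, we have $J(t)\ge G(t)\log2$, and $J(t')-J(t)\ge(G(t')-G(t))\log2$ for $t'>t$. ■

**Proof of Lemma 3.2.** For a locally Lipschitz function $F(g)$ whose gradient has polynomial growth, integration by parts on a half-space gives

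$$E[g_iF;\ \xi<0]=E[\partial_iF;\ \xi<0]-\frac{c_i}{\sqrt{2\pi}\,\|c\|}E[F\mid\xi=0].\tag{6}$$

The functions $1/\ell_\pm$ are maxima of finitely many affine functions of $g$, and $1/\ell_+\ge1/a$. Hence $\ell_+$ and $1/L$ are Lipschitz.

For almost every $g$ with $\xi<0$, each of $\ell_\pm$ is determined by a single constraint, of one of three kinds.

* If the cap determines $\ell_+$, its gradient is zero.
* If a facet $x_i=0$ or $x_i=b$, at distance $d$ from $x$, determines $\ell_\pm$, then $\ell_\pm=d/|g_i|$. Only its $i$th derivative is nonzero, and $|\partial_i\ell_\pm|=\ell_\pm/|g_i|=\ell_\pm^2/d$. The sign of $\pm\partial_i\ell_\pm$ is positive for $x_i=0$ and negative for $x_i=b$.
* The facet $c'x=B$ can determine only $\ell_-$. On this event, denoted by $\Omega$, we have $\ell_-=s/|\xi|$ with $s=B-c'x$, and $\nabla\ell_-=c\,\ell_-/|\xi|$.

Define a nonnegative measure $\mathcal K_x$ on pairs $(\lambda,g)$ by

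$$\int\psi\,d\mathcal K_x=\frac{2}{\sqrt{2\pi}\,\|c\|}E\Big[\frac1L\int_0^{\ell_+}\lambda\psi\,d\lambda\ \Big|\ \xi=0\Big]+2E\Big[\frac{\ell_-}{|\xi|L^2}\int_0^{\ell_+}\lambda\psi\,d\lambda;\ \xi<0,\ \Omega\Big],$$

and let $\kappa$ be its total mass.

*Proof of (2).* Put $\omega=\ell_+^2/L$. Then $\mathcal E_x[\lambda g]=E[\omega g;\ \xi<0]$, and

$$\nabla\omega=(1-\ell_-^2/L^2)\nabla\ell_+-(\ell_+^2/L^2)\nabla\ell_-.$$

Apply (6) to $\omega$. The boundary term and the facet $c'x=B$ together contribute $-\kappa c$. The lower and upper facets contribute $r^0$ and $-r^b$, with $r^0,r^b\ge0$. Weighted by the corresponding distances $d$, their integrands sum to at most

$$(1-\ell_-^2/L^2)\,\ell_+^2+(\ell_+^2/L^2)\,\ell_-^2=\ell_+^2.$$

*Proof of (3).* We have $\omega\le a$. On $\Omega$,

$$\frac{\ell_-\ell_+^2}{|\xi|L^2}\le\frac{sa^2}{(s+a|\xi|)^2},$$

and the right side has integral $a$ over $\xi<0$. The density of $\xi$ is at most $1/(\sqrt{2\pi}\|c\|)$. Thus $\kappa\le a/\|c\|\le Cn^{-1/4}x_{(k)}$.

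Next let $\chi(\xi)=\Phi(\xi/\|c\|)/\varphi(\xi/\|c\|)$. It satisfies $\|c\|^2\,d\chi/d\xi=\|c\|+\xi\chi$, and $0<\chi\le\chi(0)$ for $\xi\le0$. Apply (6) to $\omega\chi$, multiply by $c_i$ and sum over $i$. The terms containing $\xi\chi$ cancel. Dropping the lower facets, whose sign is favorable, leaves

$$\|c\|\,E[\omega;\ \xi<0]\le\chi(0)\big(\|c\|^2\kappa+c'r^b\big).$$

Since $E[\omega;\ \xi<0]=\mathcal E_x[\lambda]$, this proves (3).

*Proof of (4).* We have $\mathcal E_x[\lambda^2]=\frac23E[\ell_+^3/L;\ \xi<0]\le q$. Given $g/\|g\|$, the length $\ell_+$ is nonincreasing in $\|g\|$. Hence $\mathcal E_x[\lambda^2\|g\|^2]\le E[\ell_+^2\|g\|^2;\ \xi<0]\le nq$.

For the lower bound, let $d_i=\min(x_i,b-x_i)$ and $Y_i=d_i/|g_i|$. Let $\mu_1<\mu_2$ be the two smallest $Y_i$, and put $\mu=\min(\mu_1,a)$. When $\xi<0$ we have $\ell_+\ge\mu$. As $\mu$ is even in $g$, it follows that $E\mu^2\le2q$.

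Consider $\mathcal B=\{\xi<0,\ \ell_->2\ell_+\}$. On $\mathcal B\cap\{\mu_1<a/2\}$ we have $\ell_->2\mu_1$. Every $g_i$ with $Y_i\le2\mu_1$ must then point toward the nearer facet (fix one in case of a tie), and so $\ell_+=\mu_1$. The signs of the $g_i$ are fair and independent of the $Y_i$, whence

$$E[\ell_+^2;\ \mathcal B,\ \mu_1<a/2]\le\tfrac14E\mu^2+\tfrac14E\big[\mu_1^2;\ \mu_1<\tfrac12\min(a,\mu_2)\big].$$

The density of $Y_i$ at $y$, multiplied by $y^2$, is $2d_i\varphi(d_i/y)$, which increases with $y$. Thus $E[Y_i^2;\ Y_i<z/2]\le\frac12E[Y_i^2;\ Y_i<z]$ for all $z$. Take $z=\min(a,\min_{j\ne i}Y_j)$ and sum over $i$. This bounds the last expectation in the display by $\frac12E\mu^2$.

For large $n$, at least $k/2$ indices have $d_i\le a$. For each of them $P(Y_i\ge a/2)\le\beta P(Y_i\ge a/4)$, with an absolute constant $\beta<1$. By independence, $a^2P(\mu_1\ge a/2)\le16\beta^{k/2}E\mu^2$. Altogether,

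$$E[\ell_+^2;\ \mathcal B]\le\big(\tfrac38+o(1)\big)E\mu^2\le\tfrac45q.$$

On $\{\xi<0\}\setminus\mathcal B$ we have $\ell_+/L\ge\frac13$. Hence $\mathcal E_x[\lambda^2]\ge\frac23\cdot\frac13\cdot\frac q5\ge q/23$.

*Proof of (5).* Let $p(\lambda)=P(x+\lambda g\in S,\ \xi<0)$. On $\{\xi<0\}$, the facet $x_i=0$ contributes to the density of $\ell_+$ at $\lambda<a$ the amount

$$\frac{x_i}{\lambda^2}\varphi\Big(\frac{x_i}\lambda\Big)\,P\Big(0\le x_j+\lambda g_j\le b\text{ for }j\ne i,\ \ \sum_{j\ne i}c_jg_j<\frac{c_ix_i}\lambda\Big).$$

The event here contains the event defining $p(\lambda)$. Summing over $i$ gives $q\ge\int_0^a\lambda\,\nu(x,\lambda)p(\lambda)\,d\lambda$. Using $L\ge\lambda$ in (1) bounds $\mathcal E_x[\lambda^2\nu]$ by twice this integral. ■

We also need a second order version of (2).

LEMMA A.1. *Let $W(\lambda,z)$ be smooth, and suppose that its derivatives in $z$ satisfy $|\partial_iW|\le A\min(z_i,b-z_i)$ for $z\in S$. For $0\le u\le1$, with all derivatives taken in $z$ and evaluated at $(\lambda,x+u\lambda g)$,*

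$$\Big|\mathcal E_x\big[\lambda g'\nabla W-u\lambda^2\Delta W\big]+\int c'\nabla W\,d\mathcal K_x\Big|\le4Aq(x).$$

*Proof.* Apply (6) to $\frac2L\int_0^{\ell_+}\lambda\,\partial_iW\,d\lambda$ and sum over $i$. Differentiating the integrand gives the Laplacian term. The boundary term and the facet $c'x=B$ give the integral against $\mathcal K_x$.

Suppose a facet in coordinate $i$ determines $\ell_+$. The point of evaluation is within $\ell_+|g_i|$ of that facet, so $|\partial_i\ell_+\,\partial_iW|\le A\ell_+^2$. Differentiating the upper limit and the factor $1/L$ then contributes at most $2A\ell_+^2+A\ell_+^2$ in absolute value.

If such a facet determines $\ell_-$, the distance is at most $L|g_i|$, so $|\partial_i\ell_-\,\partial_iW|\le A\ell_-L$. This contributes at most $A\ell_+^2$. ■

**Proof of Theorem 3.3.** We may assume $X_{0,(k)}\le2$. Write

$$\langle\psi\rangle=E\sum_{j<\tau}\mathcal E_{X_j}[\psi],\qquad Q=E\sum_{j<\tau}q(X_j),\qquad R=1+Q+E\Lambda_\tau<\infty.$$

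Functions of $x$ inside $\langle\cdot\rangle$ are evaluated at $X_j$. By (4), it suffices to prove that $\langle\lambda^2\rangle=o(R)$.

*Step 1: discarding irregular steps.* Call a step *regular* if $\lambda\ge n^{-2/3}$ and $\nu(x,\lambda)\le n^{1/6}$.

If $b<\infty$, let $\phi(y)=\int_0^y(1-z)^+dz$, so that $0\le\phi\le\frac12$. Because $b\ge1$, the derivative of $\phi$ at $b-x_i$ lies between $1-(b-x_i)$ and $x_i$. By Taylor's formula, (2) and (4), the expected increase of $\sum_i\phi(b-x_i)$ in one step is at least $\|r^b\|_1-nq$. Hence $E\sum_{j<\tau}\|r^b(X_j)\|_1\le n(\frac12+Q)$.

For finite or infinite $b$, (3) now gives $\langle\lambda\rangle\le C\sqrt n\,R$. Together with (5), this yields

$$\langle\lambda^2\mathbf 1_{\text{irregular}}\rangle\le n^{-2/3}\langle\lambda\rangle+2n^{-1/6}Q=o(R).\tag{7}$$

Since $x_{(k)}\le2$ and $\lambda\le a$, we have $\nu(x,\lambda)\ge n^{3/4}\varphi(2/\lambda)$. Regular steps therefore satisfy $\lambda\le2/\sqrt{\log n}$.

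*Step 2: the density of coordinates near zero.* Let $h$ be the reflected heat kernel of Appendix B. For $v\ge0$ put $\bar v=v+n^{-3/2}$ and

$$\rho_v(x)=\log\Big(1+\frac1n\sum_ih(\bar v,x_i)\Big).$$

By Appendix B, on $S$ we have

$$0\le-\partial_i\rho_v\le\frac{C\min(x_i,b-x_i)}{n\bar v^{3/2}},\qquad \|\nabla\rho_v\|^2\le\frac{C}{n\bar v^{3/2}},\qquad|\partial_v\rho_v|\le\frac C{\bar v^{3/2}},\tag{8}$$

and $(\frac12\Delta-\partial_v)\rho_v=-\frac12\|\nabla\rho_v\|^2$.

For a regular step let $\pi_0=(\sqrt{2\pi}\,n\lambda)^{-1}\sum_ie^{-x_i^2/\lambda^2}$. We claim that, uniformly,

$$\rho_{u\lambda^2}(x)=\log\big(1+\pi_0/\sqrt u\big)+o(1),\qquad \tfrac1{32}\le u\le\tfrac14.\tag{9}$$

Indeed, for $v=u\lambda^2$ we have $\bar v=\bar u\lambda^2$ with $\bar u=u+O(n^{-1/6})\in[\frac1{32},\frac12]$. The reflected terms in $h$ sum to $o(1)$, because $b\ge1$ and $\bar v=o(1)$. For $y\ge0$ we have $|e^{-y^2/(2\bar u)}-e^{-y^2}|\le Cy\varphi(y)$. Therefore

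$$\frac1n\sum_ih(\bar v,x_i)=\frac{\pi_0}{\sqrt{\bar u}}+O\Big(\frac{\nu(x,\lambda)}{n\lambda}\Big)+o(1).$$

Regularity gives $\nu/(n\lambda)\le n^{-1/6}$, which proves (9).

*Step 3: a balance inequality.* Fix $0<w\le1$ and a smooth function $F:[0,\infty)^2\to[0,1]$ with bounded first and second derivatives. Put

$$F_v=F(\rho_v,\rho_{v+w^2}),\qquad \Psi(x)=\int_0^wF_v(x)\,dv,\qquad W_u(\lambda,z)=\int_0^wF_{v+(1-u^2)\lambda^2}(z)\,dv.$$

Then

$$\Psi(x+\lambda g)-\Psi(x)=\int_w^{w+\lambda^2}F_v(x)\,dv-\int_0^{\lambda^2}F_v(x)\,dv+\int_0^1\frac{d}{du}W_u(\lambda,x+u\lambda g)\,du.$$

The last integrand equals

$$\big(\lambda g'\nabla W_u-u\lambda^2\Delta W_u\big)+2u\lambda^2\int_0^w\big(\tfrac12\Delta-\partial_v\big)F_{v+(1-u^2)\lambda^2}\,dv,$$

evaluated at $x+u\lambda g$. Note that $n^{-1}\int_0^\infty\bar v^{-3/2}dv=2n^{-1/4}$. By (8) and the identity following it, the second term is $O(n^{-1/4}\lambda^2)$, and Lemma A.1 applies to the first with $A=O(n^{-1/4})$. Sum over $j<\tau$ and use $\Psi(X_\tau)\ge0$ to obtain

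$$\Big\langle\int_0^{\lambda^2}F_v\,dv\Big\rangle\le\Psi(X_0)+\Big\langle\int_w^{w+\lambda^2}F_v\,dv\Big\rangle+D_F\,E\Lambda_\tau+o(R),\tag{10}$$

where $D_F$ is the supremum of $(-c'\nabla W_u)^+$ over $u$, $\lambda$ and $z\in S$.

*Step 4: the density is rarely small.* Fix $K\ge1$, and take $w=1$ and $F_v^{(1)}=e^{-K\rho_v}$. The first inequality in (8) gives $D_F=0$.

Let $\varphi_v$ be the $N(0,v)$ density. At least $\eta n$ coordinates are at most 2, and $\varphi_v(2)$ increases for $0<v\le4$. Thus $F_v^{(1)}\le(1+\eta\varphi_v(2))^{-K}$ for $0<v\le2$. It follows that $\Psi(X_0)$, and $F_v^{(1)}$ for $1\le v\le2$, are at most

$$\varepsilon_K=\int_0^1(1+\eta\varphi_v(2))^{-K}dv,$$

which tends to zero as $K\to\infty$. Steps with $\lambda>1$ are irregular, so (7) and (10) give

$$\Big\langle\int_0^{\lambda^2}F_v^{(1)}dv\Big\rangle\le(\varepsilon_K+o(1))R.\tag{11}$$

*Step 5: the density rarely depends on the resolution.* Now fix a small $w$, and take $F_v^{(2)}=y^2/(1+y^2)$ with $y=\rho_v-\rho_{v+w^2}$. By (8), $F_v^{(2)}\le Cw$ for $v\ge w$. Also $\Psi\le w$, and by (8) and the Cauchy–Schwarz inequality, $D_F\le C\int_0^wv^{-3/4}dv$. Hence

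$$\Big\langle\int_0^{\lambda^2}F_v^{(2)}dv\Big\rangle\le(Cw^{1/4}+o(1))R,\tag{12}$$

with $C$ independent of $w$ and $K$.

*Step 6: every regular step is counted in (11) or (12).* If $\pi_0\le1/K$, then (9) gives $\rho_{u\lambda^2}\le6/K$ for $\frac1{32}\le u\le\frac14$. Consequently $\int_0^{\lambda^2}F_v^{(1)}dv\ge e^{-6}\lambda^2/5$.

If $\pi_0>1/K$, the values of $\log(1+\pi_0/\sqrt u)$ on $[\frac1{32},\frac1{16}]$ exceed its values on $[\frac19,\frac14]$ by at least $d_K=\log\frac{K+4}{K+3}$. Meanwhile $\rho_{u\lambda^2+w^2}=\rho_{w^2}+o(1)$, by (8) and $\lambda=o(1)$. Throughout one of the two intervals we therefore have $|\rho_{u\lambda^2}-\rho_{u\lambda^2+w^2}|\ge d_K/3$. This gives $\int_0^{\lambda^2}F_v^{(2)}dv\ge\beta_K\lambda^2$, where $\beta_K>0$ depends only on $K$.

Combining (7), (11) and (12),

$$\langle\lambda^2\rangle\le\big(5e^6\varepsilon_K+Cw^{1/4}/\beta_K+o(1)\big)R.$$

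Choose $K$ large, then $w$ small, and then $n$ large. ■

**Proof of Lemma 3.4.** Dividing $x$, $b$ and $B$ by $\sigma$ divides $a$, $\ell_\pm$ and $\kappa$ by $\sigma$, and divides $q$ by $\sigma^2$. We may therefore take $\sigma=1$, so that $b\ge1$.

Initially at least $k+m$ coordinates in $\mathcal I$ are at most 1. Before time $\tau$, fewer than $m$ of them exceed 2, since $Z_j\le X_0$ and $e_j^2<m$. Thus $X_{j,(k)}\le2$ for $j<\tau$. By (3), $\kappa(X_j)\le Cn^{-1/4}$ for $j<\tau$, and so $\Lambda_\tau\le M+1$. Theorem 3.3, applied to $\min(\tau,T)$ with $T\to\infty$, gives the first estimate.

We have $Z_{j+1}=(Z_j-\kappa(X_j)c)^+$, and projection onto the orthant does not increase the distance to $X_{j+1}$. Hence

$$e_{j+1}\le\|X_{j+1}-Z_j+\kappa(X_j)c\|.$$

The coordinates of $Z_j$ lie between 0 and $b$, so (2) gives $(X_j-Z_j)'(r^0-r^b)\le q(X_j)$. Expanding the square and using (2) and (4),

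$$E[e_{j+1}^2\mid X_0,\ldots,X_j]\le e_j^2+Cn\big(q(X_j)+\kappa(X_j)^2\big).$$

The expected sum of $q+\kappa^2$ before $\tau$ is $o(1)$. Optional stopping and Fatou's lemma give the second estimate. ■

**Proof of Theorem 3.5.** Let $\Sigma(x)=\sum_{i\in\mathcal I}x_i$. Apply Lemma 3.4 with $\sigma=X_{0,(k+m)}$ and $M=1/c_-$. At least $m$ coordinates in $\mathcal I$ start at $\sigma$ or above. In particular, $\Sigma(X_0)\ge m\sigma$.

Suppose $\tau<\infty$. If $\Lambda_\tau\ge M\sigma$, then $\Sigma(Z_\tau)\le\Sigma(X_0)-m\sigma$. Otherwise $m\sigma\le\sqrt n\,e_\tau$, and still $\Sigma(Z_\tau)\le\Sigma(X_0)$. In both cases

$$\Sigma(X_\tau)\le\Sigma(X_0)-m\sigma+2\sqrt n\,e_\tau.$$

Since $\Sigma(X_0)-m\sigma\ge0$, Lemma 3.4 gives

$$E[\Sigma(X_\tau);\ \tau<\infty]\le\Sigma(X_0)-m\sigma+o(n\sigma)\le\Sigma(X_0)-\eta n\sigma/2.\tag{13}$$

If $\tau$ is finite, begin a new stage at $X_\tau$ with its own value of $\sigma$, and continue in this way. Every stage contains at least one iteration, so the stages cover the whole run. Let $\sigma_1,\sigma_2,\ldots$ be their scales, with $\sigma_i=0$ for a stage that never begins. The strong Markov property and (13) give $\sum_iE\sigma_i\le2\Sigma(X_0)/(\eta n)$. Stage $i$ adds at most $(M+1)\sigma_i$ to $\Lambda_\infty$, and the result follows. ■

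**Proof of Theorem 3.6.** Fix $\varepsilon>0$ with $t\pm\varepsilon\in\mathcal T$, and let $\zeta=(1-G(t+\varepsilon))/2$. Choose $0<\eta<G(t)$ so small that

$$2\eta<G(t+\varepsilon)-G(t),\qquad 2C_\zeta\eta<J(t+\varepsilon)-J(t).$$

Define the capped algorithm with $\mathcal I=\mathcal I(t+\varepsilon)$, $m=\lceil\eta n\rceil$ and $k=|\mathcal I|-2m$. Then $k\ge nG(t)$ for large $n$.

*Removing the cap.* If $\ell>a(x)$, then $g_i^-\le x_i/a(x)$ for every $i$. Hence $\sum_{i\in\mathcal P}g_i^-\le n^{3/4}$, where $\mathcal P$ indexes the $k$ smallest coordinates in $\mathcal I$. By Lemma 3.1, the probability that the cap is used in a given iteration is at most

$$\exp\big(-n(J(t+\varepsilon)-2C_\zeta\eta)+o(n)\big)=o(1/T_n),$$

whatever the current point. The two algorithms can thus be coupled to agree through time $T_n$ with probability tending to one. It suffices to prove (i) for the capped algorithm.

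*Upper bound on the drift.* Apply Lemma 3.4 with $\sigma=\min(b,(t+\varepsilon)c_+)$ and $M=(t+2\varepsilon)/\sigma$. Stopping at the first $j\le\tau$ with $e_j^2\ge\delta n$, for any fixed $\delta>0$, shows that $\sup_{j\le\tau}e_j^2/n\to0$ in probability.

Let $\tau_1$ be the first $j$ with $\Lambda_j\ge t+\varepsilon$, and let $\mathcal A=\{\tau_1\le\tau,\ \tau_1<\infty\}$. On $\mathcal A$ we have $\Lambda_{\tau_1}\le t+\varepsilon+o(1)$. Moreover $Z_{\tau_1}$ vanishes on $\mathcal I$, so that $\Sigma(X_{\tau_1})\le\sqrt n\,e_{\tau_1}$. By the strong Markov property, Theorem 3.5 and Lemma 3.4,

$$E[\Lambda_\infty-\Lambda_{\tau_1};\ \mathcal A]\le Cn^{-1/2}E[e_{\tau_1};\ \mathcal A]=o(1).$$

Each of the two ways for $\tau$ to be finite therefore has probability $o(1)$. Using Lemma 3.4 once more, for every fixed $\delta>0$ the following hold with probability tending to one:

$$\Lambda_\infty\le t+2\varepsilon,\qquad\sup_je_j^2\le\delta^3n,\qquad\sum_{j\ge0}q(X_j)\le1.\tag{14}$$

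*Lower bound on the drift.* Take $\delta$ with $2\delta<\min(b,\varepsilon c_-)$ and $\delta<G(t)-G(t-\varepsilon)$. Suppose that (14) holds and that $\Lambda_j<t-2\varepsilon$. Put

$$\mathcal P=\{i:X_{j,i}<\delta\},\qquad\mathcal N=\{i:X_{j,i}>b-\delta\}.$$

At most $\delta n$ coordinates of $X_j$ differ from those of $Z_j$ by more than $\delta$. Outside $\mathcal I(t-\varepsilon)$ the coordinates of $Z_j$ exceed $2\delta$, and everywhere $Z_j\le X_0$. Hence

$$|\mathcal P\setminus\mathcal I(t-\varepsilon)|\le\delta n,\qquad|\mathcal N|\le(\delta'+o(1))n,$$

where $\delta'=\delta+P(V\ge b-2\delta)$ tends to zero with $\delta$. In particular $|\mathcal P|<k$, so $a(X_j)\ge\delta n^{-3/4}\ge1/n$.

We have $\ell_+\ge1/n$ whenever $\xi<0$, $g_i\ge0$ on $\mathcal P$, $g_i\le0$ on $\mathcal N$, and $\max_i|g_i|\le\delta n$. The sign conditions on $\mathcal N$ cost at most a factor $2^{|\mathcal N|}$ in probability, because replacing $g_i$ by $-|g_i|$ cannot increase $\xi$. The last condition fails with probability at most $2ne^{-\delta^2n^2/2}$. Lemma 3.1, applied to $\mathcal P\cup\mathcal I(t-\varepsilon)$, now gives

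$$q(X_j)\ge\exp\big(-n(J(t-\varepsilon)+C_\zeta\delta+\delta'\log2)-o(n)\big).$$

For $\delta$ small and $n$ large, this exceeds $1/T_n$. If $\Lambda_{T_n}<t-2\varepsilon$, the bound applies to every $j<T_n$, contradicting (14).

Thus $|\Lambda_{T_n}-t|\le2\varepsilon$ and $e_{T_n}^2\le\delta^3n$ with probability tending to one. Since $\varepsilon$ and $\delta$ can be arbitrarily small, (i) follows.

*The sample point count.* By (A),

$$f(X_0)-f\big((X_0-tc)^+\big)=\sum_ic_i\min(X_{0,i},tc_i)=n\Gamma(t)+o(n).$$

So (i) implies that $(f(X_0)-f(X_{T_n}))/n\to\Gamma(t)$ in probability. The function $\Gamma$ is strictly increasing on $\mathcal T$, and $f(X_j)$ is nonincreasing. Applying this conclusion at $t-\varepsilon$ and $t+\varepsilon$ shows that $n^{-1}\log N(y_n)$ lies between $J(t-\varepsilon)-o(1)$ and $J(t+\varepsilon)+o(1)$ with probability tending to one. The continuity of $J$ gives (ii). ■

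### B. THE REFLECTED HEAT KERNEL

We collect the facts used in (8) and (9). With $\varphi_v$ the $N(0,v)$ density, let

$$h(v,y)=\sum_{j\in\mathbf Z}\varphi_v(y-2jb)=\frac1{2b}\sum_{j\in\mathbf Z}e^{-v\pi^2j^2/(2b^2)}\cos\frac{\pi jy}b,$$

and let $h(v,y)=\varphi_v(y)$ if $b=\infty$. Then $h\ge\varphi_v$ and $\partial_vh=\frac12\partial_y^2h$, and $\partial_yh$ vanishes at $0$ and at $b$. The function $h(v,\cdot)$ is nonincreasing on $[0,b]$. For finite $b$ this follows from Jacobi's product formula

$$h=\frac1{2b}\prod_{j\ge1}(1-z^{2j})\Big(1+2z^{2j-1}\cos\frac{\pi y}b+z^{4j-2}\Big),\qquad z=e^{-v\pi^2/(2b^2)}.$$

With $d=\pi\sqrt v/b$, the Fourier series gives

$$|\partial_y^2h|\le\frac{d}{2\pi v^{3/2}}\sum_{j\ne0}(jd)^2e^{-(jd)^2/2}\le Cv^{-3/2},$$

with an absolute constant $C$. The same bound is immediate for $b=\infty$. Consequently, for $0\le y\le b$,

$$|\partial_yh|\le Cv^{-3/2}\min(y,b-y),\qquad(\partial_yh)^2\le2Cv^{-3/2}h.$$

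The last bound is Glaeser's inequality [4]. It holds because $0\le h(v,y+s)\le h+s\,\partial_yh+\frac12Cv^{-3/2}s^2$ for all real $s$.
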